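# A Short Proof of Consistency for the Nonparametric Kernel Bayes Smoother

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonparametric kernel Bayes smoother (nKB-smoother) estimates kernel means of smoothing distributions by a backward recursion. Nishiyama, Afsharinejad, Naruse, Boots and Song showed that each step converges at the slower of two rates, that of its input and that of its conditional mean estimator. We give a shorter proof, whose only kernel calculation is one Cauchy–Schwarz inequality for a finite sum. The inequality shows that the true backward step differs from the estimated one by a bounded operator. The estimated step has finite rank, so the true step is bounded too, and the theorem follows by multiplying out a product. This removes the longer half of the original proof, together with the smoothness assumption on which that half rests.

## 1 Introduction

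Smoothing in a state space model is the task of inferring a past hidden state from a whole sequence of observations. When the model is known only through examples, one can represent distributions by their means in a reproducing kernel Hilbert space (RKHS). Song et al. [6] expressed conditioning as a linear operator on such means, and Fukumizu et al. [3] developed the nonparametric kernel Bayes' rule (nKBR) and a filter based on it. Nishiyama et al. [5] supplied the matching smoother and proved its consistency [5, Theorem 3.1].

Their proof, the only earlier one known to us, inserts an intermediate estimator and expands two squared norms. The first expansion consists of a double sum, a mixed sum and integral, and a double integral. These are reassembled into an inner product in a tensor product RKHS, under a smoothness assumption on the true model of the kind used in [3, Theorem 8]. The second expansion is a finite double sum that controls the error of the nKBR.

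In this paper we show that the first expansion is unnecessary. We carry out the second with arbitrary coefficients in place of the smoothing weights, and find that the nKBR error is a bounded operator. Adding it to the finite-rank operator that the algorithm computes gives the true backward operator. The resulting proof needs (i) no intermediate estimator, (ii) no integration in the tensor product space, and (iii) no separate smoothness assumption on the true model.

The tools are known. The finite-sum calculation comes from [5], and the operator form of the nKBR from [3]. Deducing boundedness from a comparison of kernels goes back to Aronszajn [1], and Colbrook et al. [2] have recently used it for Koopman operators. Propagating errors by operator norms is also familiar: Zhu [7, Proposition 3.1] does so relative to a regularized population operator, which is bounded by construction. The existence of a bounded *unregularized* operator is a real restriction, studied by Klebanov et al. [4]. Our contribution is the observation that the rate hypothesis of [5] already supplies this operator. The proof relies on no theorem from these papers beyond the basic RKHS facts recalled next.

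## 2 Preliminaries: Kernel Means and Operators

**Kernel & RKHS:** Let $k$ be a bounded measurable positive-definite kernel on a measurable space $\mathcal X$. Let $\mathcal H$ be its RKHS and write $\phi(x):=k(\cdot,x)$. Then $f(x)=\langle f,\phi(x)\rangle$ for $f\in\mathcal H$, and $\mathcal H_0:=\mathrm{Span}\{\phi(x):x\in\mathcal X\}$ is dense in $\mathcal H$. In particular, a bounded operator on $\mathcal H$ is determined by its values on the $\phi(x)$. We write $\|\cdot\|$ for both the norm of $\mathcal H$ and the operator norm.

**Tensor product:** The space $\mathcal H\otimes\mathcal H$ is the RKHS on $\mathcal X\times\mathcal X$ with features $\phi(x)\otimes\phi(y)$. Its inner product and norm satisfy

$$
\langle F,\phi(x)\otimes\phi(y)\rangle_\otimes=F(x,y),\qquad \|u\otimes u\|_\otimes=\|u\|^2. \tag{1}
$$

We set $\|F\|_\otimes=\infty$ for functions outside this space.

**Kernel mean:** The kernel mean of a distribution $P$ is $m_P:=\int\phi\,dP$. Integrals in $\mathcal H$ are understood weakly, so this means $\langle f,m_P\rangle=\int f\,dP$ for all $f\in\mathcal H$. Every bounded operator $B$ satisfies

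$$
Bm_P=\int B\phi(x)\,dP(x), \tag{2}
$$

since both sides have inner product $\int B^*f\,dP$ with $f$.

**Order in probability:** For $Y_l\in[0,\infty]$, we write $Y_l=O_p(r_l)$ if $\limsup_{l\to\infty}\Pr(Y_l>Cr_l)\to0$ as $C\to\infty$. Events whose probability tends to zero do not affect such a statement.

## 3 Kernel Bayesian Smoothing

### 3.1 The Backward Step of a State Space Model

Consider a state space model with hidden states $X_1,\dots,X_T$, and fix the observations $z_{1:T}$. Let $P_t$ be the law of $X_t$ given $z_{1:T}$, and let $m_t$ be its kernel mean. For $t<T$, let $g_t(x)$ be the kernel mean of a fixed version of the law of $X_t$ given $X_{t+1}=x$ and $z_{1:t}$. In the notation of [5], $m_t=m_{X_t|z_{1:T}}$ and $g_t(x)=m_{X_t|x,z_{1:t}}$.

Given $X_{t+1}$ and $z_{1:t}$, the state $X_t$ is independent of the later observations. The tower property therefore gives

$$
m_t=\int g_t(x)\,dP_{t+1}(x). \tag{3}
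$$

### 3.2 The Backward Step of the nKB-smoother

Let $\{(\tilde X_i,\tilde X_i')\}_{i=1}^l$ be the transition sample. The nKBR estimates $g_t$ by

$$
\hat g_t(x)=\sum_{i,j=1}^l M^{(t)}_{ij}\,k(\tilde X_j',x)\,\phi(\tilde X_i), \tag{4}
$$

where the matrix $M^{(t)}$ is computed from the training data and the filter. Its entries play no role below, so we allow any data-dependent matrix.

The smoother starts from the filter's estimate $\hat m_T\in\mathcal H_0$. Given a finite sum $\hat m_{t+1}=\sum_r w_r\phi(U_r)$, with weights of either sign, it returns

$$
\hat m_t:=\sum_r w_r\,\hat g_t(U_r). \tag{5}
$$

This is the estimator of [5, equations (11) and (13)]. Equivalently, the bounded finite-rank operator $\hat A_tf:=\sum_{i,j}M^{(t)}_{ij}f(\tilde X_j')\phi(\tilde X_i)$ satisfies

$$
\hat A_t\phi(x)=\hat g_t(x),\qquad \hat m_t=\hat A_t\hat m_{t+1}. \tag{6}
$$

### 3.3 Consistency of Smoothing

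Probabilities refer to the training data, and limits are taken as $l\to\infty$. The following theorem is proved in Section 5.1.

**Theorem 3.1.** *Fix $1\le t<T$. Put $\Delta g_t:=g_t-\hat g_t$ and $\Delta\xi_t(x,y):=\langle\Delta g_t(x),\Delta g_t(y)\rangle$. Suppose that, for some $\alpha_{t+1},\beta_t>0$,*

$$
\|m_{t+1}-\hat m_{t+1}\|=O_p(l^{-\alpha_{t+1}}),\qquad \|\Delta\xi_t\|_\otimes=O_p(l^{-2\beta_t}).
$$

*Then*

$$
\|m_t-\hat m_t\|=O_p(l^{-\alpha_t}),\qquad \alpha_t=\min\{\alpha_{t+1},\beta_t\}.
$$

This contains [5, Theorem 3.1], which has the same two rate hypotheses and the same conclusion. That theorem takes the exponents in $(0,\frac12]$, and also assumes that $\xi_t(x,y):=\langle g_t(x),g_t(y)\rangle$ belongs to $\mathcal H\otimes\mathcal H$. Section 5.2 shows that this last assumption follows from the others.

Suppose now that the filter satisfies $\|m_T-\hat m_T\|=O_p(l^{-\alpha_T})$ with $\alpha_T>0$, and that the hypothesis on $\Delta\xi_s$ holds for $t\le s<T$. Backward induction then gives consistency of $\hat m_t$ with exponent $\min\{\alpha_T,\beta_t,\dots,\beta_{T-1}\}$.

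## 4 Conclusion

We have proved the consistency theorem for the nKB-smoother from one finite-sum inequality and one algebraic identity. The hypothesis on the nKBR error does two jobs: it bounds the new error made at each step, and it forces the true step to be a bounded operator. The second fact controls the inherited error with no further calculation.

## 5 Supplementary Materials

### 5.1 Proof of Theorem 3.1

*Proof.* Work on the event $\|\Delta\xi_t\|_\otimes<\infty$, whose probability tends to one. For any finite sum $u=\sum_i c_i\phi(x_i)$, equation (1) and the Cauchy–Schwarz inequality give

$$
\Big\|\sum_i c_i\,\Delta g_t(x_i)\Big\|^2=\langle\Delta\xi_t,u\otimes u\rangle_\otimes\le\|\Delta\xi_t\|_\otimes\,\|u\|^2. \tag{7}
$$

The left side vanishes when $u=0$, so $\phi(x)\mapsto\Delta g_t(x)$ defines a linear map on $\mathcal H_0$. By (7), it extends to an operator $D$ on $\mathcal H$ with $\|D\|\le\|\Delta\xi_t\|_\otimes^{1/2}=O_p(l^{-\beta_t})$.

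The bounded operator $A:=\hat A_t+D$ sends each $\phi(x)$ to $g_t(x)$. These values determine it, so $A$ depends neither on the training data nor on $l$. By (2) and (3), $Am_{t+1}=m_t$. Writing $e:=m_{t+1}-\hat m_{t+1}$ and using (6), we obtain

$$
m_t-\hat m_t=Am_{t+1}-(A-D)(m_{t+1}-e)=Ae+Dm_{t+1}-De. \tag{8}
$$

Since $A$ and $m_{t+1}$ are fixed, the three terms have norms $O_p(l^{-\alpha_{t+1}})$, $O_p(l^{-\beta_t})$ and $O_p(l^{-\alpha_{t+1}-\beta_t})$. □

### 5.2 The Smoothness Assumption

The following remarks explain the status of the assumption $\xi_t\in\mathcal H\otimes\mathcal H$ in [5]. Neither is needed for Theorem 3.1.

**Redundancy for the nKBR:** Suppose that $\Delta\xi_t\in\mathcal H\otimes\mathcal H$ for at least one training sample, and construct $D$ and $A$ from that sample as above. By (4), $\hat g_t(x)=\sum_i h_i(x)\phi(\tilde X_i)$, where $h_i:=\sum_jM^{(t)}_{ij}\phi(\tilde X'_j)\in\mathcal H$. The identity

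$$
\xi_t(x,y)=\Delta\xi_t(x,y)+\langle g_t(x),\hat g_t(y)\rangle+\langle\hat g_t(x),\Delta g_t(y)\rangle
$$

then becomes

$$
\xi_t=\Delta\xi_t+\sum_{i=1}^l\Big[\big(A^*\phi(\tilde X_i)\big)\otimes h_i+h_i\otimes\big(D^*\phi(\tilde X_i)\big)\Big].
$$

Hence $\xi_t\in\mathcal H\otimes\mathcal H$.

**Other conditional mean estimators:** One may run (5) with an estimator $\hat g_t$ that is not of the form (4). The proof covers this case too if the assumption $\xi_t\in\mathcal H\otimes\mathcal H$ is kept. Inequality (7), with $g_t,\xi_t$ in place of $\Delta g_t,\Delta\xi_t$, then defines $A$ directly. The operator $\hat A_t:=A-D$ satisfies (6), and (8) applies unchanged.
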